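\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{counterexample}[theorem]{Counterexample}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\ad}{ad}

\title{On the Strong Accessibility of a Class of Quadratic Systems:\\
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control systems in $\R^n$ with linear-plus-quadratic drift and $n-k$ constant
control vector fields are considered. The main theorem of Mouyebe and Bloch
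(arXiv:2410.04770) asserts that strong accessibility from the origin is
equivalent to a Kalman-type condition $S_k=\R^n$. That theorem is false as
stated: a counterexample to sufficiency is given for every $2\le k\le n-1$.
A short argument shows that the condition is always necessary, and that, up to
the time at which all trajectories blow up, it is sufficient if $k=1$, if the
drift is homogeneous, or if a small scalar damping input is added to the system.
An exact criterion is derived for $k=2$, and it is applied to the single-input
Lorenz system. For $k=1$ and a control set that is a neighborhood of zero,
small-time local controllability is characterized by an elementary argument.
\end{abstract}

\section{Introduction}

The Kalman rank condition says that a linear system is controllable exactly when
no proper invariant subspace contains its control directions. For nonlinear
systems, the work of Sussmann and Jurdjevic \cite{SJ} and Krener \cite{Kr}
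provides tests for the weaker property of accessibility, but these involve an
infinite family of Lie brackets. It is therefore useful to know for which
nonlinear systems a test by invariant subspaces is still valid.

Homogeneous polynomial systems with constant control vector fields form one such
class. They were studied by Baillieul \cite{Ba} and by Jurdjevic and Kupka
\cite{JK}, and the rigid body was treated by Crouch \cite{Cr}; see \cite{PMC} for
a recent application to hypergraphs. Mouyebe and Bloch \cite{MB} considered a
nonhomogeneous drift $Lx+\Phi(x)$, with $L$ linear and $\Phi$ quadratic. Their
system $\Sigma_k$ has $n-k$ inputs, and their subspace $S_k$ is the smallest one
that contains the control directions and is invariant under $L$ and $\Phi$. Their
central result \cite[Theorem 2.8]{MB} asserts that, for $1\le k\le n-1$,
\begin{equation}\label{claim}
\Sigma_k\text{ is locally strongly accessible from the origin}
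\iff S_k=\R^n .
\end{equation}

This statement cannot be proved at full strength, because it is false. The system
\begin{equation}\label{small}
\dot x_1=x_2x_3,\qquad \dot x_2=x_3,\qquad \dot x_3=u
\end{equation}
belongs to the class considered in \cite{MB}. It has $S_2=\R^3$, since
$L\e_3=\e_2$ and $\Phi(\e_2+\e_3)=\e_1$. Yet every trajectory from the origin
stays on the surface $2x_1=x_2^2$. That quadratic terms can confine the state to
a curved manifold is known: it is one side of the quadratic alternative of
Beauchard and Marbach \cite{BM}. We are not aware that the conflict with
\eqref{claim} has been pointed out before.

In this work, we first give a short proof of a corrected statement,
Theorem~\ref{main}. It contains the implication ``$\Rightarrow$'' of
\eqref{claim} in full, and the converse when $k=1$, $L=0$ or $\Phi=0$. It also
shows that, for all $n$ and $k$, the condition $S_k=\R^n$ is the exact criterion
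for the system with one additional damping input. Necessity, which in \cite{MB}
takes an induction on brackets, a Hodge-star change of coordinates and an
induction on subspaces, comes here from Gronwall's inequality. Sufficiency comes
from three bracket identities and the classical device of collecting the constant
vector fields in the Lie algebra \cite{Ba,JK}. Next, we show that \eqref{claim}
fails for every $2\le k\le n-1$, and we settle the case $k=2$. We then give an
elementary proof of the small-time local controllability theorem of \cite{MB},
which concerns $k=1$, for control sets that are neighborhoods of zero. Finally,
we treat the Sprott and Lorenz systems. No result of \cite{MB} is used, and the
only control-theoretic result that we quote is Krener's theorem.

\subsection{Setup and Notation}

Let $1\le k\le n-1$ and $m=n-k$. We consider
\[
\Sigma_k:\qquad \dot x=f_0(x)+u_1f_1+\dots+u_mf_m,\qquad
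f_0(x)=Lx+\Phi(x),\qquad x(0)=0 .
\]
The vectors $f_1,\dots,f_m\in\R^n$ are linearly independent, and vectors are
identified with constant vector fields. Controls are measurable, with values in a
bounded set $U$ whose affine hull is $\R^m$. The map $\Phi\colon\R^n\to\R^n$ is
homogeneous quadratic, with symmetric bilinear polarization
$\Psi(v,w)=\Phi(v+w)-\Phi(v)-\Phi(w)$. The class $\mathcal C$ of \cite{MB}
consists of the drifts for which the $\nu$th component of $\Phi$ depends only on
$x_{\nu+1}$ and $x_{\nu+2}$, with indices modulo $n$. Our counterexamples lie in
$\mathcal C$, while our positive results hold for every $\Phi$.

For an arbitrary fixed $\delta>0$ we also consider the system with a
\emph{damping input},
\[
\Sigma_k^{\delta}:\qquad \dot x=f_0(x)+u_0x+u_1f_1+\dots+u_mf_m,\qquad
(u_0,u)\in[-\delta,\delta]\times U .
\]

All notions below refer to the origin. Let $\Reach(T)$ be the set of points
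reachable at time $T$, and let $\Reach(\le T)=\bigcup_{0\le t\le T}\Reach(t)$.
A system is \emph{accessible} if $\Reach(\le T)$ has nonempty interior for every
$T>0$, and \emph{small-time locally controllable} (STLC) if that interior always
contains $0$. It is (locally) \emph{strongly accessible} if $\Reach(T)$ has
nonempty interior for every $T>0$ such that $\Reach(T)\ne\emptyset$.

The proviso $\Reach(T)\neq\emptyset$ is absent from \cite{MB}. It always holds
for small $T$, and it holds for all $T$ if $0\in U$. Its only purpose is to
discount blow-up, as in $\dot x_1=x_1^2+u$, $\dot x_2=x_1$ with $U=[1,2]$. Our
counterexamples do not depend on it.

We write $[X,Y]=DY\,X-DX\,Y=\ad_XY$. The \emph{strong accessibility algebra}
$\mathcal C_0$ of a control-affine system is the smallest Lie algebra of vector
fields that contains the control vector fields and is stable under bracketing
with the drift. We put $C_0(0)=\{X(0):X\in\mathcal C_0\}$. The canonical basis of
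$\R^n$ is $\e_1,\dots,\e_n$.

\subsection{Examples of Systems in this Class}

The three motivating examples of \cite{MB} live in $\R^3$, with coordinates
$(x,y,z)$.

\paragraph{The Sprott system.}
$L(x,y,z)=-\mu(x,y,z)-(z,x,y)$ with $\mu\in\R$, and $\Phi=(y^2,z^2,x^2)$.

\paragraph{The rigid body.}
$L=0$ and $\Phi=(c_1yz,\,c_2zx,\,c_3xy)$, where the $c_i$ are determined by the
moments of inertia.

\paragraph{The Lorenz system.}
$L(x,y,z)=(\sigma(y-x),\,\rho x-y,\,-\beta z)$ with $\sigma,\rho,\beta>0$, and
$\Phi=(0,-xz,xy)$.

\section{Conditions for Strong Accessibility}

We use Krener's theorem \cite{Kr} in the following form. \emph{If the Lie algebra
generated by a family of smooth vector fields spans the tangent space at $p$,
then every neighborhood of $p$ contains a nonempty open set of points that are
reached from $p$ by following finitely many fields of the family forward in
time.} It yields the standard rank test of \cite{SJ}. We include the usual
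deduction because $U$ is general and our vector fields need not be complete.

\begin{proposition}\label{rank}
Consider a smooth system $\dot x=g_0(x)+\sum_iu_ig_i(x)$ in $\R^n$ whose control
set is bounded and has full affine hull. If $C_0(0)=\R^n$, then the system is
strongly accessible.
\end{proposition}

\begin{proof}
Let $\bar u$ be a control whose trajectory from $0$ exists on $[0,T]$. The same
then holds from every point of a neighborhood $\Omega$ of $0$. As $u$ ranges over
the control set, the fields $\partial_t+g_0+\sum u_ig_i$ on $\R\times\R^n$
generate a Lie algebra that contains $\partial_t+g_0$ and the control vector
fields, and hence $\mathcal C_0$. By Krener's theorem they reach a nonempty open
subset of $(-T,T)\times\Omega$ from $(0,0)$. A slice of it is a nonempty open set
$O\subseteq\Omega\cap\Reach(s)$ with $0\le s<T$. Applying $\bar u$ for time $T-s$
carries $O$ onto an open subset of $\Reach(T)$.
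\end{proof}

For $v\in\R^n$ put $G_v(x)=[v,f_0](x)=Lv+\Psi(v,x)$, and let $E(x)=x$. For every
vector field $X$, direct differentiation gives
\begin{equation}\label{brackets}
[v,G_v]=2\Phi(v),\qquad [X,f_0](0)=LX(0),\qquad [G_v,E]=Lv .
\end{equation}

\paragraph{Three subspaces.}
As in \cite{MB}, let
\[
S_0=\Span\{f_1,\dots,f_m\},\qquad
S_{\lambda+1}=S_\lambda+\Span\{L\omega,\Phi(\omega):\omega\in S_\lambda\}.
\]
This chain starts in codimension $k$ and is constant as soon as two consecutive
terms agree. Hence $S_k$ is the smallest subspace that contains $S_0$ and is
invariant under $L$ and $\Phi$. Let $A$ be the smallest $\Phi$-invariant subspace
containing $S_0$, obtained from the same recursion with $L$ omitted, and let
\[
W=A+LA+\dots+L^kA .
\]
By the same dimension count, $W$ is the smallest $L$-invariant subspace
containing $A$. Therefore $S_1\subseteq W\subseteq S_k$, and $W=S_k$ if and only
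if $\Phi(W)\subseteq W$.

We can now state and prove the corrected theorem.

\begin{theorem}\label{main}
Let $1\le k\le n-1$ and $\delta>0$.
\begin{enumerate}
\item[(i)] Every trajectory of $\Sigma_k$ or $\Sigma_k^\delta$ from the origin
stays in $S_k$. Thus $S_k=\R^n$ is necessary for accessibility, and hence for
strong accessibility.
\item[(ii)] If $W=\R^n$, then $\Sigma_k$ is strongly accessible. Thus
\eqref{claim} holds whenever $\Phi(W)\subseteq W$, and in particular when $k=1$,
$L=0$ or $\Phi=0$.
\item[(iii)] $\Sigma_k^\delta$ is strongly accessible if and only if $S_k=\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $P$ be the orthogonal projection onto $S_k$, and put $d=x-Px$ along a
trajectory. Since $f_0(Px)$ and $f_1,\dots,f_m$ lie in $S_k$,
\[
\dot d=(I-P)\big(f_0(x)-f_0(Px)\big)+u_0d ,
\]
where $u_0=0$ for $\Sigma_k$. So $|\dot d|\le C|d|$ on compact time intervals.
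As $d(0)=0$, Gronwall's inequality gives $d\equiv0$.

(ii) The constant fields in $\mathcal C_0$ form a subspace $K\supseteq S_0$. If
$v\in K$, then $G_v\in\mathcal C_0$, so $\Phi(v)\in K$ by the first identity in
\eqref{brackets}. Hence $A\subseteq K\subseteq C_0(0)$. By the second identity
$C_0(0)$ is $L$-invariant, so it contains $W$, and Proposition~\ref{rank}
applies. In each of the listed cases $W=S_k$.

(iii) Define $K$ in the same way for $\Sigma_k^\delta$. It is again
$\Phi$-invariant. Now $E\in\mathcal C_0$, so the third identity makes $K$
invariant under $L$ as well. Hence $S_k\subseteq K\subseteq C_0(0)$. Conclude by
Proposition~\ref{rank} and (i).
\end{proof}

\begin{remark}
For $\Phi=0$, the equality $W=\R^n$ is the Kalman rank condition. For $L=0$ it
reads $A=\R^n$, which is the classical condition for homogeneous quadratic
systems, the rigid body among them \cite{Ba,Cr,JK}. These are the two cases in
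which \cite{MB} checks \eqref{claim} against earlier results.
\end{remark}

\subsection{Failure of Sufficiency}

The value $k=1$ is the only one for which \eqref{claim} holds throughout the
class $\mathcal C$.

\begin{counterexample}\label{counter}
Let $2\le k\le n-1$ and $m=n-k$, and write $x_{n+1}=x_1$. The system
\[
\Sigma_k:\quad
\begin{cases}
\dot x_1=x_2x_3,\\
\dot x_2=x_3,\\
\dot x_j=u_{j-2}, & 3\le j\le m+2,\\
\dot x_j=x_{j+1}, & m+3\le j\le n,
\end{cases}
\]
has its drift in $\mathcal C$ and satisfies $S_k=\R^n$. It is not accessible,
whatever the control set.
\end{counterexample}

\begin{proof}
Here $\Phi(x)=x_2x_3\e_1$, so the drift is in $\mathcal C$. The subspace $S_k$
contains $\e_3,\dots,\e_{m+2}$, then $L\e_3=\e_2$, and then
$\Phi(\e_2+\e_3)=\e_1$. If $k=2$, this is the whole basis. If $k>2$, we obtain in
turn $L\e_1=\e_n$ and $L\e_{j+1}=\e_j$ for $n>j\ge m+3$. So $S_k=\R^n$. However,
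$\frac{d}{dt}(2x_1-x_2^2)=0$ for every control, so all reachable points lie on
the hypersurface $2x_1=x_2^2$.
\end{proof}

\begin{remark}
The error in \cite{MB} is in Lemma 2.4, which asserts that
$S_\lambda\subseteq C_0(0)$. Its proof takes $X\in\mathcal C_0$, sets
$\omega=X(0)$, and uses $[L\omega,X]\in\mathcal C_0$. But a vector of $C_0(0)$,
viewed as a constant field, need not preserve $\mathcal C_0$ under brackets. In
\eqref{small}, let $G=G_{\e_3}=\e_2+x_2\e_1$. Then $f_0=x_3G$ and
$[\e_3,G]=[G,f_0]=0$, so $\mathcal C_0=\Span\{\e_3,G\}$. For $X=\e_3+G$ we get
$[L\omega,X]=[\e_2,X]=\e_1\notin\mathcal C_0$.
\end{remark}

\subsection{An Exact Criterion for $k=2$}

Let $k=2$. If $\Phi(S_0)\not\subseteq S_0$, then $\dim A\ge n-1$, so $W$ is $A$
or $\R^n$. If $S_0$ is invariant under both $L$ and $\Phi$, then $W=S_0$. In both
cases $\Phi(W)\subseteq W$, so \eqref{claim} holds by Theorem~\ref{main}.

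In the remaining case, $\Phi(S_0)\subseteq S_0$ and $Lv\notin S_0$ for some
$v\in S_0$. Let $\gamma$ be the integral curve of the affine field $G_v$ with
$\gamma(0)=0$. Since $\dot\gamma(0)=Lv\notin S_0$, for small $\varepsilon>0$ the
cylinder
\[
N=\{\gamma(t)+\xi:\ |t|<\varepsilon,\ \xi\in S_0\}
\]
is an embedded hypersurface. It is the only possible obstruction.

\begin{proposition}\label{two}
Let $k=2$, $\Phi(S_0)\subseteq S_0$, $v\in S_0$ and $Lv\notin S_0$. If $f_0$ is
tangent to $N$ at every point of $N$, then $\Sigma_2$ is not accessible.
Otherwise it is strongly accessible.
\end{proposition}

\begin{proof}
The fields $f_1,\dots,f_m$ are tangent to $N$. If $f_0$ is tangent as well, then
$\Reach(\le T)\subseteq N$ for small $T$, because $U$ is bounded. This proves the
first assertion.

Now suppose that $\Sigma_2$ is not strongly accessible. The hyperplane
$H=S_0+\R Lv$ lies in $C_0(0)$, so $C_0(0)=H$ by Proposition~\ref{rank}. The
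linear map $M=\Psi(v,\cdot)$ preserves $S_0$, and $\dot\gamma(t)=e^{tM}Lv$. Hence
the tangent space of $N$ at $\gamma(t)+\xi$ is $e^{tM}H$. For every vector field
$X$,
\[
\frac{d}{dt}\Big(e^{-tM}X(\gamma(t))\Big)=e^{-tM}[G_v,X](\gamma(t)).
\]
Take $X=f_0+G_\xi$ with $\xi\in S_0$. The derivatives at $0$ of the analytic
function $e^{-tM}X(\gamma(t))$ are the vectors $(\ad_{G_v}^rX)(0)$, $r\ge0$, and
all of them lie in $C_0(0)=H$. Therefore $X(\gamma(t))\in e^{tM}H$, and
\[
f_0(\gamma(t)+\xi)=X(\gamma(t))+\Phi(\xi)\in e^{tM}H .
\]
So $f_0$ is everywhere tangent to $N$.
\end{proof}

\section{Small-Time Local Controllability}

The main theorem of \cite[Section 3]{MB} concerns $k=1$, so
Counterexample~\ref{counter} does not affect it. It is derived there from
Sussmann's general sufficient condition \cite{Su}. We obtain it from a sharp
criterion, which we prove with the intermediate value theorem. Indefiniteness
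conditions of this kind are well known \cite{BG,HL,MBB}, and our aim here is only
a direct proof. We assume that $0$ is an interior point of $U$. Some such
assumption is needed, as the double integrator with $U=[0,1]$ shows.

\begin{theorem}\label{stlc}
Let $k=1$ and $0\in\operatorname{int}U$, and let $\eta$ be a linear form with
kernel $S_0$. Then $\Sigma_1$ is STLC if and only if $LS_0\not\subseteq S_0$ or
the quadratic form $\eta\circ\Phi$ takes both signs on $S_0$.
\end{theorem}

\begin{proof}
Choose $b$ with $\eta(b)=1$, write $x=\xi+zb$ with $\xi\in S_0$, and put
$p(\xi)=\eta(f_0(\xi))$. Along trajectories,
\begin{equation}\label{z}
\dot z=\eta(f_0(\xi+zb))=p(\xi)+z\,h(\xi,z),\qquad z(0)=0,
\end{equation}
with $h$ affine. Consequently
\begin{equation}\label{voc}
z(t)=\int_0^t\exp\Big(\int_s^th(\xi(\tau),z(\tau))\,d\tau\Big)\,p(\xi(s))\,ds .
\end{equation}
If the condition fails, then $p\ge0$ on $S_0$ or $p\le0$ on $S_0$. By
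\eqref{voc}, all trajectories then stay in one closed half-space bounded by
$S_0$, and the system is not STLC.

If the condition holds, there are $v_\pm\in S_0$ with $\pm p(sv_\pm)>0$ for
$0<s\le1$: use the linear part of $p$ if it is nonzero, and the quadratic part
otherwise. Fix $T>0$. For $v$ in the segment $[v_-,v_+]$ and $w\in S_0$, prescribe
\[
\xi(t)=\varepsilon\sin(\pi t/T)\,v+(t/T)\,w,\qquad 0\le t\le T .
\]
If $\varepsilon\in(0,1]$ and $|w|$ are small, then the solution of \eqref{z}
exists on $[0,T]$ and is uniformly small. For $x=\xi+zb$, the vector
$\dot x-f_0(x)$ is then small and lies in $\ker\eta=S_0$. So $x$ is an admissible
trajectory. Fix such an $\varepsilon$. The endpoint is $w+Z(v,w)b$ with $Z$
continuous, and $\pm Z(v_\pm,0)>0$ by \eqref{voc}. Hence there is $r>0$ such that
$\pm Z(v_\pm,w)>r$ for $|w|<r$. Letting $v$ run over the segment, we reach every
point $w+zb$ with $|w|<r$ and $|z|<r$.
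\end{proof}

\begin{remark}
The theorem of \cite{MB} says that STLC is equivalent to $S_1=\R^n$, provided
that $LS_0\not\subseteq S_0$ or that $\Phi(f_i)\in S_0$ for all $i$. If
$LS_0\not\subseteq S_0$, both properties hold. Otherwise the form $\eta\circ\Phi$
on $S_0$ has zero diagonal in the basis $f_1,\dots,f_{n-1}$. It therefore takes
both signs exactly when it is nonzero, that is, when $S_1=\R^n$.
\end{remark}

\section{Applications: The Sprott and Lorenz Systems}

\paragraph{The Sprott system.}
Proposition 2.15 of \cite{MB} is deduced there from \eqref{claim}. Its conclusion
is nevertheless correct. Let $\one=(1,1,1)$.

\begin{proposition}
The Sprott system with one or two inputs is strongly accessible if and only if
$S_0\ne\R\one$.
\end{proposition}

\begin{proof}
The line $\R\one$ is invariant under $L$ and $\Phi$, so Theorem~\ref{main}(i)
gives necessity. A cyclic permutation of the coordinates is a rotation through
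$2\pi/3$ about $\one$. Hence the only proper nonzero $L$-invariant subspaces are
$\R\one$ and $\one^\perp$. If $f\in S_0\setminus\R\one$, then $W$ contains $f$
and $\Phi(f)$, and $\one\cdot\Phi(f)=|f|^2\ne0$. So $W=\R^3$, and
Theorem~\ref{main}(ii) applies.
\end{proof}

\paragraph{The Lorenz system.}
Here \eqref{claim} fails in exactly one situation. The obstruction is the surface
$x^2=2\sigma z$, a classical invariant surface of the uncontrolled system when
$\beta=2\sigma$; see \cite{SD}.

\begin{proposition}
Consider the Lorenz system with a single control vector $f\neq0$. Then $S_2=\R^3$
if and only if $f\notin\R\e_3$. For such $f$, the system fails to be strongly
accessible if and only if $f\in\R\e_2$ and $\beta=2\sigma$.
\end{proposition}

\begin{proof}
We first find the subspaces invariant under both $L$ and $\Phi$. Since
$\Phi(w)\perp w$, a line is $\Phi$-invariant only if $\Phi$ vanishes on it. Such
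a line is $\R\e_1$ or lies in $\{x=0\}$, and among these only $\R\e_3$ is
$L$-invariant. The plane $\{x=0\}$ is not $L$-invariant. Any other plane contains
some $w=(1,y,z)$ with $(y,z)\ne0$. It cannot be $\Phi$-invariant, because $w$,
$\Phi(w)=(0,-z,y)$ and $\Psi(w,\Phi(w))=(0,-y,-z)$ are independent. This proves
the first assertion.

Let $f\notin\R\e_3$. If $\Phi(f)\ne0$, then $\Phi(S_0)\not\subseteq S_0$, so
\eqref{claim} holds and the system is strongly accessible. Otherwise $S_0$ is
spanned by $v=\e_1$ or by $v=(0,1,r)$ with $r\in\R$, and we apply
Proposition~\ref{two}.

For $v=\e_1$ we have $G_v=(-\sigma,\rho-z,y)$, so $N$ is an open piece of the
cylinder $y^2+z^2-2\rho z=0$. On $N$, the derivative of the left-hand side along
$f_0$ is
\[
2(1-\beta)z^2+2\rho(\beta-2)z .
\]
This polynomial is nonzero for every $\beta$, and $z$ is not constant on $N$. So
$f_0$ is not everywhere tangent to $N$.

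For $v=(0,1,r)$ we have $G_v=(\sigma,\,-1-rx,\,x-\beta r)$, so $N$ is an open
piece of the surface
\[
z-ry-\varphi(x)=0,\qquad
\varphi(x)=\frac{(1+r^2)x^2+2r(1-\beta)x}{2\sigma}.
\]
On $N$, the derivative of $z-ry-\varphi(x)$ along $f_0$ is
\[
(rx-\beta)\varphi(x)+\sigma x\varphi'(x)-r\rho x .
\]
The coefficient of $x^3$ is $r(1+r^2)/(2\sigma)$, and for $r=0$ the expression
equals $(1-\frac{\beta}{2\sigma})x^2$. It therefore vanishes identically if and
only if $r=0$ and $\beta=2\sigma$.
\end{proof}

\section{Conclusions}

The condition $S_k=\R^n$ excludes invariant subspaces but not curved invariant
manifolds. For this reason it is necessary for strong accessibility but, for each
$2\le k\le n-1$, not sufficient in general. Three bracket identities show that it
is sufficient when $k=1$, when the drift is homogeneous, and after a damping input
is added. For $k=2$, a tangency test on one explicit cylinder decides the
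remaining cases. For $k\ge3$ and no damping input, our criteria do not decide the
systems with $W\ne S_k=\R^n$.

\end{document}
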